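# Evaluating Influence Diagrams by Forward Simulation

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper reduces the evaluation of an influence diagram (ID) to the simplest form of Bayesian network (BN) inference, forward simulation with no evidence. We strengthen the decomposition theorem of Zhang (1998) so that it applies to all soluble IDs, splits each evaluation functional into small tables, and tolerates errors in those tables. An ε-optimal policy can then be found with $\tilde O(w/\varepsilon^2+hw/\varepsilon)$ simulations. Here $w$ is the largest total size of the tables along a path of the decomposition, and $h$ is the largest number of decisions on a path. The bound does not involve treewidth, and $w$ can be exponentially smaller than a tabulated decision rule. For $\varepsilon\le 1/h$ the bound is optimal up to logarithmic factors, even among methods that can sample from arbitrary posteriors.

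## 1 Introduction

An influence diagram (Howard and Matheson 1984) describes a sequence of decisions under uncertainty. Cooper (1988) and Shachter and Peot (1992) showed how to evaluate one by putting queries to a BN. Zhang (1998) made the queries much smaller. His decomposition theorem finds the rule for the last decision in a subnetwork called the tail, and leaves a smaller ID for the other decisions. He also suggested that approximate BN inference could be used in this scheme.

Later decompositions are finer and cover more diagrams (Lauritzen and Nilsson 2001, Pralet *et al* 2006, Lee *et al* 2021). Their running times are exponential in a width of the subproblems. The approximation scheme of Mauá *et al* (2012) also assumes bounded treewidth. Monte Carlo methods (Ortiz and Kaelbling 2000, Charnes and Shenoy 2004) estimate expected utilities conditional on the observations.

Three obstacles keep such estimates from giving an efficient general method. First, conditional probabilities are NP-hard to approximate (Dagum and Luby 1993). Second, the relevant parents of a decision can have exponentially many configurations. Third, the configurations that matter may be exponentially unlikely unless the earlier decisions are already made well.

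This paper deals with all three. We decompose an ID into a tree of small tables. We show that if the tables err only upward, an error costs no more than its size times its probability under the policy that the tables themselves recommend. It is therefore enough to simulate that policy and correct the entries that the simulation meets. Each simulation is a single forward pass (Henrion 1988), whatever the structure of the network. We know of no earlier polynomial-time guarantee for general multistage IDs that needs neither bounded treewidth nor a lower bound on the probabilities of observations.

Section 2 gives definitions. The decomposition theorem is proved in Section 3, and the algorithm is developed in Section 4. Section 5 contains an example. Section 6 compares the method with earlier ones and proves the lower bound, and Section 7 concludes.

## 2 Influence diagrams

An ID $\mathcal N$ is a directed acyclic graph with random nodes, decision nodes and childless value nodes. A random or decision node $x$ has a finite frame $\Omega_x$. For a set $X$ of such nodes, $\Omega_X$ is the product of their frames, with $|\Omega_\emptyset|=1$. The parents of $x$ are $\pi_x$, and its *family* is $F_x=\pi_x\cup\{x\}$. The set $an(X)$ consists of $X$ and its ancestors. The *moral graph* of an ancestral set joins two nodes when both lie in the family of a member of the set.

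Each random node has a conditional probability table (CPT). Each of the $m$ value nodes $v$ has a utility function $f_v(\pi_v)\in[0,M_v]$, with $M_v>0$. We choose the unit of utility so that
$$\sum_v M_v=1 .$$
Nodes that are neither value nodes nor their ancestors do not affect utility, and we assume they have been pruned.

A *policy* $\sigma$ gives a rule $\Omega_{\pi_d}\to\Omega_d$ for each decision $d$. It turns $\mathcal N$ into a BN, with probability $P_\sigma$ and expectation $E_\sigma$. Put $EU(\sigma)=E_\sigma\sum_v f_v$ and $OPT=\max_\sigma EU(\sigma)$. A policy is *ε-optimal* if $EU(\sigma)\ge OPT-\varepsilon$. A *forward simulation* of $\sigma$ draws each node given its parents, in topological order.

Let $val(d)$ be the set of value nodes that descend from $d$. We assume that $\mathcal N$ is *soluble* (Lauritzen and Nilsson 2001), and use the moral graph form of that condition. The decisions are numbered $d_1,\dots,d_k$ so that the following holds.

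> **(S)** If $i<j$ and $d_i\in an(val(d_j))$, then in the moral graph of $an(val(d_j))$ every path from $F_{d_i}$ to $val(d_j)$ meets $F_{d_j}$. Endpoints count.

The regular no-forgetting IDs of Zhang (1998) are soluble, because in them $F_{d_i}\subseteq F_{d_j}$ for $i<j$.

Condition (S) implies that a decision has a smaller number than any other decision descending from it. Indeed, if $d_i$ descended from $d_j$ with $i<j$, a directed path from $d_i$ to a value node would violate (S).

## 3 Decomposition theorem

This section replaces the single tail of a decision by one tail for each utility term that the decision influences. The terms are arranged in a tree. Similar trees appear in Lee *et al* (2021), and utility terms are treated separately in Pralet *et al* (2006).

### 3.1 The evaluation tree

The nodes of the tree are the value nodes, some of the decisions, and an artificial root $r$. We speak of *successors* and *predecessors* in the tree, and keep "children" and "parents" for $\mathcal N$. Each tree node $c\ne r$ receives a *scope* $R_c\subseteq\pi_c$, a *tail* $T_c$ and a *context* $C_c$.

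> Procedure `tree`($\mathcal N$):
>
> 1. Put every value node $v$ on a list, with $R_v=\pi_v$.
> 2. **For** $d=d_k,\dots,d_1$:
>    - (a) Remove from the list every $c$ with $d\in an(R_c)$. These nodes form the set $S(d)$ of successors of $d$.
>    - (b) For each $c\in S(d)$, work in the moral graph of $an(R_c)$. Let $T_c$ be the set of nodes reachable from $R_c\setminus F_d$ by paths that avoid $F_d$. Let $C_c$ be the set of nodes of $F_d$ that belong to $R_c$ or are adjacent to $T_c$.
>    - (c) If $S(d)\neq\emptyset$, put $d$ on the list with $R_d=\bigcup_{c\in S(d)}C_c\setminus\{d\}$. Otherwise leave $d$ out of the tree.
> 3. The nodes still on the list form $S(r)$. Give them $C_c=\emptyset$.

For a tree node $c$, let $M_c$ be the sum of $M_v$ over the leaves at or below $c$. Two parameters will govern the cost of evaluation.

- The *weight* $w$ is the maximum, over paths from $r$ to a leaf, of $\sum_c|\Omega_{C_c}|$, summed over the nodes $c\neq r$ of the path.
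- The *height* $h$ is the largest number of decisions on such a path. If there are none, we take $h=1$.

From now on, a sum over $c$ ranges over tree nodes other than $r$, and a sum over $d$ ranges over decisions in the tree. Write $D=\sum_c|\Omega_{C_c}|$. Then $h\le w$ and $D\le mw$. Grouping terms by leaves gives
$$\sum_c M_c\,|\Omega_{C_c}|\le w. \tag{1}$$

### 3.2 Tails and kernels

**Proposition 1** *For every tree node $c\neq r$ there is a conditional distribution $\kappa_c(R_c\mid C_c)$, independent of the policy, such that for every $\sigma$*
$$P_\sigma(R_c\mid C_c)=\kappa_c(R_c\mid C_c)$$
*wherever the left side is defined. If $c\in S(d)$ for a decision $d$, then also $P_\sigma(R_c\mid F_d)=\kappa_c(R_c\mid C_c)$.*

**Proof.** When the loop reaches $d_j$, no listed $c$ has a decision $d_l$ with $l>j$ in $an(R_c)$. To see this, note that $an(R_{d_l})$ contains only decisions numbered below $l$, and that step 2(a) removes $c$ at the first decision found in $an(R_c)$. In particular, $an(R_c)$ contains no decision when $c\in S(r)$. This proves the proposition for such $c$.

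Now let $c\in S(d)$ with $d=d_j$. Then $F_d\subseteq an(R_c)$. Let $Y$ be the set of nodes of $an(R_c)$ whose families meet $T_c$. Families are cliques of the moral graph, so the family of any node of $Y$ lies in $T_c\cup C_c$.

We claim that $Y$ contains no decision. It does not contain $d$, since $F_d\cap T_c=\emptyset$. It contains no later decision, by the first paragraph. Suppose $d_i\in Y$ with $i<j$. Then a path within $T_c$ joins $F_{d_i}$ to a node $y\in R_c$. Extend it by the arc $y\to c$ and a directed path from $c$ to a value node. The added nodes are proper descendants of $d$, so they avoid $F_d$. The whole walk lies in the moral graph of $an(val(d))$, which contradicts (S).

It follows that
$$P_\sigma(an(R_c))=\phi(T_c,C_c)\,\psi_\sigma(an(R_c)\setminus T_c),$$
where $\phi$ is the product of the CPTs of the nodes in $Y$. Hence $P_\sigma(T_c\mid F_d)=\phi/\sum_{T_c}\phi$. This depends only on $T_c$ and $C_c$, and not on $\sigma$. Since $R_c\subseteq T_c\cup C_c$, it determines $\kappa_c$. A context at which $\sum_{T_c}\phi=0$ is impossible under every policy, and there we choose $\kappa_c$ arbitrarily. ∎

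For a function $g$ of $R_c$, we write $\kappa_cg(x)$ for its expectation under $\kappa_c(\cdot\mid x)$. Our algorithm will never compute $\kappa_c$.

### 3.3 Decomposition theorem

A *table system* $q$ gives a table $q_c:\Omega_{C_c}\to[0,M_c]$ for every $c\neq r$. It defines the functions
$$V_v^q=f_v,\qquad V_d^q(R_d)=\max_d\sum_{c\in S(d)}q_c(C_c),\qquad V_r^q=\sum_{c\in S(r)}q_c .$$
We have $0\le V_c^q\le M_c$, and $V_c^q$ is monotone in $q$.

The *greedy policy* $\sigma^q$ takes a maximizing action at each decision in the tree, with a fixed way of breaking ties. It takes a fixed action at every other decision. Its rules are represented by the tables $q_c$, and are never tabulated over $R_d$.

Define the *residual*, the *slack* and the *shortfall* by
$$\xi_c^q=q_c(C_c)-V_c^q(R_c),\qquad s_c^q=q_c-\kappa_cV_c^q,\qquad e_d^q=V_d^q(R_d)-\sum_{c\in S(d)}q_c(C_c).$$
The shortfall is non-negative, and it vanishes under $\sigma^q$. By Proposition 1, $E_\sigma(\xi_c^q\mid C_c)=s_c^q(C_c)$ for every $\sigma$.

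Call $q$ *upper* if all its slacks are non-negative. For example, $q_c\equiv M_c$ is upper. Exactly one system $q^*$ has all slacks zero, and it is obtained by working from the leaves to the root. Write $V^*$ for $V^{q^*}$. Induction from the leaves shows that $q\ge q^*$ for every upper $q$.

**Theorem 1** (Decomposition Theorem) *Let $\mathcal N$ be soluble.*

1. *The policy $\sigma^{q^*}$ is optimal, and $OPT=V_r^*$.*
2. *Every policy satisfies $OPT-EU(\sigma)=\sum_dE_\sigma e_d^{q^*}$. Thus $\sigma$ is optimal if and only if, with probability one, each decision $d$ in the tree maximizes $\sum_{c\in S(d)}q_c^*(C_c)$.*
3. *If $q$ is upper and $\sigma=\sigma^q$, then*
$$EU(\sigma)\le OPT\le V_r^q=EU(\sigma)+\sum_cE_\sigma\, s_c^q(C_c).$$

**Proof.** Let $d$ be the root or a decision in the tree, and put $e_r^q=0$. Let $U_d$ be the total utility of the leaves below $d$. By definition,
$$V_d^q=e_d^q+\sum_{c\in S(d)}(\xi_c^q+V_c^q).$$
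Expanding this down to the leaves and taking expectations gives, for all $q$ and $\sigma$,
$$E_\sigma(V_d^q-U_d)=\sum_{c\text{ below }d}E_\sigma s_c^q+\sum_{d'\text{ at or below }d}E_{\sigma}e_{d'}^q. \tag{2}$$
With $d=r$ and $q=q^*$, this reads $V_r^*-EU(\sigma)=\sum_dE_\sigma e_d^{q^*}$. The right side is non-negative, and it is zero for $\sigma^{q^*}$. This proves parts 1 and 2.

If $q$ is upper, all terms on the right of (2) are non-negative, so $V_r^q\ge OPT$. Under $\sigma^q$ the shortfalls vanish. This proves part 3. ∎

Parts 1 and 2 are the familiar backward induction, stated term by term. Suppose $d$ is the last decision of a no-forgetting ID. Then $\sum_{c\in S(d)}q_c^*$ agrees, at every possible configuration, with Zhang's evaluation functional up to terms that do not involve $d$. The function $V_d^*$ plays the role of the value node that he adds to the body.

Part 3 is what permits approximation. An entry that the greedy policy rarely meets may be far from correct.

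## 4 Evaluating IDs

We start with $q_c\equiv M_c$ and lower the entries while keeping the system upper. The work is divided into *phases*, each made of $K$ forward simulations called *runs*. During a phase, $p$ denotes a frozen copy of the tables as they were at its start.

Several devices used here come from reinforcement learning. They are optimistic value estimates (Jin *et al* 2018), monotone estimates with a frozen reference (Sidford *et al* 2018), geometrically growing blocks of samples (Z. Zhang *et al* 2020), and bounds on total variance (Azar *et al* 2013, Du and Chen 2022).

### 4.1 Accumulation of errors

The next proposition is the reason that errors do not multiply along the tree, and that the number of branches does not enter the bound. It needs no independence between branches.

**Proposition 2** *Let $p\ge q$ be upper systems. Put $\sigma=\sigma^q$ and $\Delta=V_r^p-EU(\sigma)$. Then*

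- *(a)* $\sum_cE_\sigma(V_c^p-V_c^*)\le h\Delta$;
- *(b)* $\sum_cE_\sigma(\xi_c^p)^2/M_c\le2V_r^p$;
- *(c)* $\sum_cE_\sigma(\xi_c^q-\xi_c^p)^2/M_c\le2\Delta$.

**Proof.** (a) Value nodes contribute nothing. For a decision $d$, equation (2) for $q^*$ gives $E_\sigma V_d^*\ge E_\sigma U_d$. Hence $E_\sigma(V_d^p-V_d^*)\le E_\sigma(V_d^p-U_d)$. By (2) for $p$, the last quantity is a sum of some of the non-negative terms that make up $\Delta$. Each term occurs for at most $h$ decisions $d$.

(b), (c) For (b), put $y_c=p_c(C_c)$ and $z_c=V_c^p$. For (c), put $y_c=p_c(C_c)-q_c(C_c)$ and $z_c=V_c^p-V_c^q$. In both cases $y_c,z_c\in[0,M_c]$, and we must bound $\sum_cE_\sigma(y_c-z_c)^2/M_c$.

Since $e_d^q=0$ under $\sigma$, both cases satisfy $z_d=\sum_{c\in S(d)}y_c+e_d^p$. Therefore
$$\frac{z_d^2}{M_d}\le\frac{\bigl(\sum_{c\in S(d)}y_c\bigr)^2}{M_d}+2e_d^p\le\sum_{c\in S(d)}\frac{y_c^2}{M_c}+2e_d^p .$$
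The second step is the Cauchy–Schwarz inequality with $M_d=\sum_{c\in S(d)}M_c$. Summing over $d$ gives
$$\sum_c\frac{z_c^2-y_c^2}{M_c}\le2\sum_de_d^p+\sum_v\frac{z_v^2}{M_v}.$$

Next, $(y-z)^2=z^2-y^2+2y(y-z)$. The conditional expectation of $y_c-z_c$ given $C_c$ is $s_c^p$ in case (b) and $s_c^p-s_c^q$ in case (c). Also $y_c/M_c$ is a function of $C_c$ with values in $[0,1]$. So $E_\sigma\, y_c(y_c-z_c)/M_c\le E_\sigma s_c^p$. Together with (2), this yields
$$\sum_cE_\sigma\frac{(y_c-z_c)^2}{M_c}\le2\Delta+\sum_vE_\sigma\frac{z_v^2}{M_v}.$$
The last sum is at most $EU(\sigma)$ in case (b), and it is zero in case (c). ∎

### 4.2 Revising an entry

We use the following standard exponential inequality.

**Proposition 3** *Let $\mathcal G_1\subseteq\dots\subseteq\mathcal G_{K+1}$ be a filtration, and let $E_t$ be expectation given $\mathcal G_t$. Let $Z_t$ be $\mathcal G_{t+1}$-measurable with $|Z_t|\le M$. For $0<\theta\le1/4$ and $\ell>0$, put*
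$$\hat S=\sum_{t=1}^K(Z_t-\theta Z_t^2/M)-M\ell/\theta .$$
*With probability at least $1-2e^{-\ell}$,*
$$0\le\sum_tE_tZ_t-\hat S\le\frac{3\theta}{M}\sum_tE_tZ_t^2+\frac{2M\ell}{\theta}. \tag{3}$$

**Proof.** Put $z_t=\theta Z_t/M$. For $|z|\le1/4$ we have $e^{z-z^2}\le1+z$ and $e^{-z+z^2}\le1-z+3z^2$. By successive conditioning, each of
$$\exp\sum_t(z_t-z_t^2-E_tz_t),\qquad\exp\sum_t(-z_t+z_t^2+E_tz_t-3E_tz_t^2)$$
has expectation at most 1. By Markov's inequality, each exponent exceeds $\ell$ with probability at most $e^{-\ell}$. Multiplying by $M/\theta$ gives (3). ∎

A run *visits* the entry $(c,x)$ if it draws $C_c=x$. Within a phase, the visits to an entry are grouped into consecutive *blocks* of sizes
$$b_1=1,\qquad b_{j+1}=\lceil n_j/(16h)\rceil,\qquad\text{where } n_j=b_1+\dots+b_j .$$
Since $n_j=n_{j-1}+b_j\le(16h+1)b_j$, we have $b_{j+1}\le2b_j$. Also $(1+\frac1{16h})n_j\le n_{j+1}\le2n_j$. Hence at most $1+16h\log_2K$ blocks of an entry are completed in a phase.

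The slack of an entry is estimated from below in two parts. The frozen slack $s_c^p(x)$ is estimated from all visits of the phase. The change since the freeze is estimated from the latest block alone. Each entry keeps a counter $n$ and two sums $A$ and $B$ for this purpose. The parameters $\lambda$, $\beta$ and $\ell$ are fixed in the next subsection.

> Procedure `revise`($c,x,\xi,\zeta$):
>
> 1. Add $1$ to $n$, add $\xi-\lambda\xi^2/M_c$ to $A$, and add $\zeta-\beta\zeta^2/M_c$ to $B$.
> 2. **If** this visit completes a block, of size $b$:
>    - (a) Compute
> $$u=q_c(x)-\frac{A-M_c\ell/\lambda}{n}-\frac{B-M_c\ell/\beta}{b}.$$
>    - (b) Round $\max(u,0)$ up to a multiple of $M_c/K$. If the result is smaller than $q_c(x)$, store it in $q_c(x)$.
>    - (c) Set $B=0$.

### 4.3 An algorithm

The algorithm takes a relative tolerance $\rho\in(0,1)$ and an absolute tolerance $\varepsilon\in(0,1)$. Put
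$$\lambda=\frac{\rho}{160},\quad\beta=\frac1{96},\quad L=\Bigl\lceil\log_2\frac{20}{\varepsilon}\Bigr\rceil,\quad G=\Bigl(\frac4\lambda+7000h\Bigr)\ell^2,\quad K=\Bigl\lceil\frac{80\,wG}{\varepsilon}\Bigr\rceil .$$
Here $\ell$ is the least positive integer for which $2^\ell\ge40LDK$. Thus $\ell=O(\log(2mw/(\rho\varepsilon)))$. The constants have not been optimized.

> Procedure `simID`($\mathcal N,\rho,\varepsilon$):
>
> 1. Call `tree`($\mathcal N$), and set $q_c\equiv M_c$ for all $c$. Draw $\tau$ uniformly from $\{1,\dots,K\}$.
> 2. **Repeat** for $L$ phases:
>    - (a) Set $p=q$, and set $n=A=B=0$ for all entries.
>    - (b) **Repeat** for $K$ runs: Make one forward simulation of $\sigma^q$. Compute $\xi_c^p$ and $\zeta_c=\xi_c^q-\xi_c^p$ for all $c$. Then call `revise`($c,C_c,\xi_c^p,\zeta_c$) for all $c$.
> 3. Return the system $q$ that was in force at the start of run $\tau$ of the last phase.

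**Theorem 2** *Let $\mathcal N$ be soluble. Procedure `simID` makes*
$$O\!\left(\frac w\varepsilon\Bigl(\frac1\rho+h\Bigr)\log^3\frac{2mw}{\rho\varepsilon}\right)$$
*forward simulations. With probability at least $4/5$, the returned system satisfies*
$$EU(\sigma^q)\le OPT\le V_r^q\le EU(\sigma^q)+\rho\,OPT+\varepsilon .$$

The procedure stores $O(D)$ numbers. Besides drawing the random nodes, it uses $O(\nu(\nu+a))$ arithmetic operations per run on average, where $\nu$ is the number of nodes and $a$ is the size of the largest decision frame. Rounding keeps the numbers short. For rational input, the running time is therefore polynomial in the input length, $w$, $1/\rho$ and $1/\varepsilon$. The CPTs are used only for drawing samples, so any representation that can be sampled will do.

### 4.4 Proof of Theorem 2

The number of runs is $LK$, which is within the stated bound. We prove the guarantee in four steps.

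**Step 1: good runs.** Entries never increase, so $q\le p$ throughout a phase. Hence $|\xi_c^p|\le M_c$. Also $\zeta_c=(V_c^p-V_c^q)-(p_c-q_c)$ is a difference of two numbers in $[0,M_c]$, so $|\zeta_c|\le M_c$.

Fix a phase, an entry $(c,x)$ and a block number $j$. Let $\mathcal G_t$ record everything before run $t$, together with the value of $C_c$ in run $t$. Given $\mathcal G_t$, the scope $R_c$ has distribution $\kappa_c(\cdot\mid C_c)$, by Proposition 1. Apply Proposition 3 twice:

- with $\theta=\lambda$, taking $Z_t=\xi_c^p$ on the first $n_j$ visits and $Z_t=0$ otherwise;
- with $\theta=\beta$, taking $Z_t=\zeta_c$ on the visits of block $j$ and $Z_t=0$ otherwise.

Call the revision at the end of the block *faulty* if (3) fails in either application. The probability that some revision is faulty is at most $4LDKe^{-\ell}\le1/10$. Call a run *good* if no faulty revision precedes it, in any phase. The good runs form an initial segment, and whether a run is good is determined before it starts.

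**Step 2: the tables stay upper.** Fix a phase and an entry $(c,x)$, and write $M=M_c$. Put
$$\mu_0=\kappa_cV_c^p(x),\qquad\alpha=E\bigl((\xi_c^p)^2\mid C_c=x\bigr)/M.$$
For the tables in force at the $i$th visit, put
$$\mu_i=\kappa_cV_c^q(x),\qquad\alpha_i=E(\zeta_c^2\mid C_c=x)/M.$$
Then $\mu_0\ge\mu_1\ge\cdots$. Let $I_j$ be the set of visits in block $j$, and let $\bar\mu_j$ be the average of $\mu_i$ over $I_j$.

The entry $q_c(x)$ is constant during a block. At the $i$th visit, the conditional means of $\xi_c^p$ and $\zeta_c$ are $s_c^p(x)$ and $q_c(x)-\mu_i-s_c^p(x)$. So if the revision after block $j$ is not faulty, (3) gives
$$0\le u-\bar\mu_j\le3\lambda\alpha+\frac{2M\ell}{\lambda n_j}+\frac1{b_j}\Bigl(3\beta\sum_{i\in I_j}\alpha_i+\frac{2M\ell}\beta\Bigr). \tag{4}$$

The functions $V_c^q$ never increase. Hence $u\ge\bar\mu_j\ge\kappa_cV_c^{q'}(x)$ for every later system $q'$. For the same reason, an entry that is left unchanged keeps a non-negative slack. By induction, both $p$ and $q$ are upper at the start of every good run.

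**Step 3: the total slack of one entry.** Suppose the entry is visited in $n\ge1$ good runs of the phase, and let $s_i$ be its slack at the $i$th visit. We claim that
$$\sum_{i=1}^ns_i\le\frac n{8h}\bigl(\mu_0-q_c^*(x)\bigr)+3\lambda n\alpha+6\beta\sum_{i=1}^n\alpha_i+MG. \tag{5}$$

We have $s_1\le M$. For $i\in I_{j+1}$, the slack $s_i$ is at most $(\bar\mu_j-\mu_i)+M/K$ plus the right side of (4). We sum these contributions over $2\le i\le n$.

*The terms $\bar\mu_j-\mu_i$.* Each is at most the decrease of $\mu$ from the first visit of block $j$ to the last good visit of block $j+1$. These stretches are disjoint for odd $j$, and also for even $j$. So the decreases add up to at most $2(\mu_0-\mu_n)$. Every block that has begun has size at most $1+n/(16h)$. Moreover $\mu_n\ge q_c^*(x)$, because the tables are upper. The total is therefore at most
$$2M+\frac n{8h}\bigl(\mu_0-q_c^*(x)\bigr).$$

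*The terms $M/K$ and $3\lambda\alpha$.* They add up to at most $M+3\lambda n\alpha$.

*The terms $2M\ell/(\lambda n_j)$.* Since $i\le n_{j+1}\le2n_j$, they add up to at most $4M\ell\ln K/\lambda$.

*The remaining terms.* Since $b_{j+1}\le2b_j$, they add up to at most
$$6\beta\sum_{i\le n}\alpha_i+\frac{4M\ell}{\beta}(1+16h\log_2K).$$

Finally, $\ell\ge\log_2K$, so
$$4+\frac{4\ell\ln K}{\lambda}+384\,\ell\,(1+16h\log_2K)\le G .$$
This proves (5). The inequality is trivial when $n=0$.

**Step 4: progress in a phase.** Let $q_t$ be the system at the start of run $t$, and let $\chi_t$ indicate that the run is good. Put
$$\Gamma_t=V_r^{q_t}-EU(\sigma^{q_t}),\qquad g=\frac1K\,E\sum_{t=1}^K\chi_t\Gamma_t,\qquad\eta=E\,\chi_1(V_r^p-OPT).$$
In a good run, Theorem 1(3) gives $\Gamma_t\ge0$ and
$$V_r^p-EU(\sigma^{q_t})\le(V_r^p-OPT)+\Gamma_t .$$

Sum (5) over all entries. Apart from the terms $MG$, each side becomes a sum over good runs $t$ and tree nodes $c$, evaluated at the context drawn in run $t$. Take the expectation of each run's contribution given the earlier runs. By Theorem 1(3), the left side yields $\Gamma_t$. The first three terms on the right are bounded by parts (a), (b) and (c) of Proposition 2. The terms $MG$ are bounded by (1). Dividing by $K$, we obtain
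$$g\le\tfrac18(\eta+g)+6\lambda(OPT+\eta)+12\beta(\eta+g)+wG/K .$$
Since $12\beta=1/8$ and $8\lambda=\rho/20\le1/6$, it follows that
$$g\le\frac\eta2+\frac{\rho\,OPT}{20}+\frac{2wG}K. \tag{6}$$

Suppose the first run of the next phase is good. Then all runs of this phase are good, and the next frozen system $p'$ satisfies $V_r^{p'}-OPT\le\Gamma_t$ for every $t$. So the next value of $\eta$ is at most $g$. In the first phase $\eta\le1$. Iterating (6), the last phase has
$$g\le2^{-L}+\frac{\rho\,OPT}{10}+\frac{4wG}K\le\frac{\rho\,OPT+\varepsilon}{10}.$$

In that phase $g=E\,\chi_\tau\Gamma_\tau$. By Markov's inequality, the probability that run $\tau$ is good and $\Gamma_\tau>\rho\,OPT+\varepsilon$ is at most $1/10$. The probability that it is not good is at most $1/10$. In all other cases, Theorem 1(3) gives the required inequalities. ∎

**Corollary 1** *With probability at least $1-\delta$, one can find an ε-optimal policy, and estimate $OPT$ to within ε, using*
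$$O\!\left(\Bigl(\frac w{\varepsilon^2}+\frac{hw}\varepsilon\Bigr)\log^3\frac{2mw}\varepsilon\,\log^2\frac2\delta\right)$$
*forward simulations.*

**Proof.** Call `simID` independently $\lceil\log_2(2/\delta)\rceil$ times, with both tolerances equal to $\varepsilon/4$. With probability at least $1-\delta/2$, some resulting policy is $\varepsilon/2$-optimal. Estimate the expected utility of each policy from $O(\varepsilon^{-2}\log(2/\delta))$ fresh simulations. By Hoeffding's inequality, all estimates are within $\varepsilon/4$ with probability at least $1-\delta/2$. Return the policy with the largest estimate, together with that estimate. ∎

## 5 An example

Consider a plant with $J$ machines, operated for $k$ periods. Period $i$ has a binary operating regime $z_i$. Machine $j$ is described by an arbitrary BN $H_{ij}$, each of whose nodes has $z_i$ as its only parent outside $H_{ij}$. One node $y_{ij}$ of this BN is the parent of a binary sensor $x_{ij}$.

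A binary decision $d_i$ observes $z_i$, the $J$ sensors, and all earlier observations and decisions. There is a value node $v_{ij}$ with parents $y_{ij}$ and $d_i$. The next regime $z_{i+1}$ has parents $y_{i1}$ and $d_i$.

Procedure `tree` makes $v_{i1},\dots,v_{iJ}$ and, for $i<k$, $d_{i+1}$ the successors of $d_i$. Their contexts are
$$C_{v_{ij}}=\{z_i,x_{ij},d_i\},\qquad C_{d_{i+1}}=\{z_i,x_{i1},d_i\}.$$
So $w=8k+1$ and $h=k$. Corollary 1 uses $\tilde O(k/\varepsilon^2+k^2/\varepsilon)$ simulations. This number depends only logarithmically on $J$, and not at all on the networks $H_{ij}$.

In contrast, every sensor is a relevant parent of its decision. A tabulated rule for $d_i$ has $2^{J+1}$ entries, and its exact computation requires inference in every $H_{ij}$.

## 6 Comparisons with previous methods

### 6.1 Comparisons with Zhang's method and its successors

Every context below a decision $d$ lies in $F_d$. Hence $w\le1+\sum_{i=1}^k|\Omega_{F_{d_i}}|$. Non-requisite information arcs can be deleted beforehand, since this preserves solubility and $OPT$ (Lauritzen and Nilsson 2001). So $w-1$ never exceeds the total size of the expected utility tables over the requisite observations and actions. Section 5 shows that it can be exponentially smaller.

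The methods of Zhang (1998), Pralet *et al* (2006) and Lee *et al* (2021) evaluate an ID exactly. Exact evaluation is #P-hard even when $w=1$, since it includes the computation of a marginal probability (Roth 1996).

One might instead approximate each entry of Zhang's evaluation functional. The following adaptation of the argument of Dagum and Luby (1993) shows that this is intractable too.

**Proposition 4** *Among IDs with one decision and $w=5$, it is NP-hard to approximate every entry of the evaluation functional to within $1/3$.*

**Proof.** Take a Boolean formula on $n\ge2$ variables. Let a network of deterministic gates compute its value $t$ on uniform random bits. Let $y$ be an independent bit with $P(y=1)=4^{-n}$. A binary decision $d$ observes only $o=t\vee y$, and earns utility 1 if $d=t$ and 0 otherwise. The two contexts are $\emptyset$ and $\{o,d\}$, so $w=5$.

The entry at $o=1,d=1$ is $P(t=1\mid o=1)$. It is $0$ if the formula is unsatisfiable. Otherwise it is at least $2^{-n}/(2^{-n}+4^{-n})\ge4/5$. ∎

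Thus the policy-weighted errors of Theorem 1(3) cannot be replaced by uniform errors in a polynomial-time method, unless NP ⊆ BPP.

Solubility cannot simply be dropped either. Binary decisions without parents, with one value node for each edge of a graph, encode MAX-CUT. For a small constant ε, finding an ε-optimal policy is then NP-hard (Håstad 2001). Mauá *et al* (2012) do allow insoluble IDs, at the price of bounded treewidth and bounded frames. Their result and ours are incomparable.

### 6.2 Comparisons with other sampling methods

A sampling method might hope to gain by entering evidence. We therefore allow a much stronger operation than forward simulation. A *posterior query* names a policy $\sigma$ and any set $\mathcal E$ of joint configurations. It returns an exact sample from $P_\sigma(\cdot\mid\mathcal E)$, or reports that $\mathcal E$ is impossible. Queries may be chosen adaptively. The proof below follows the change-of-measure method of Auer *et al* (2002).

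**Theorem 3** *Take any rooted tree with at least one internal node other than the root. Regard these internal nodes as decisions $d$ with $a_d\ge2$ actions. For each successor $c$ of a decision $d$, choose $s_c\ge3$. There is a soluble ID graph that has this evaluation tree, with $|\Omega_{C_c}|=s_ca_d$, and for which the following holds.*

*Let $\varepsilon\le1/320$. Suppose an algorithm knows the graph and the utilities, and learns about the CPTs only through posterior queries. If it returns an ε-optimal policy with probability at least $9/10$ on every ID with this graph, then in the worst case it makes more than $w/(2\cdot10^6\varepsilon^2)$ queries.*

**Proof.** *The graph.* For each successor $c$ of a decision $d$, create a random node $x_c$ with $s_c$ values, and make it a parent of $d$. Give each leaf $v$ a binary random node $y_v$ as its only parent. If $c$ is a successor of a decision $d$, give every parent of $c$ the two parents $x_c$ and $d$. There are no other arcs.

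Number the decisions so that predecessors come first. In the moral graph, $F_d$ separates the proper descendants of $d$ from all other nodes, so (S) holds. Procedure `tree` returns the given tree, with $R_c=\pi_c$ and $C_c=\{x_c,d\}$.

*The instances.* Take a path of weight $w$, with decisions $d_1,\dots,d_k$ and leaf $v$. Let $x_i$ be the node $x_c$ for the successor $c$ of $d_i$ on the path, and put $x_{k+1}=y_v$. Let $s_i$ and $a_i$ be the frame sizes of $x_i$ and $d_i$. Make all other random nodes constant. Put $f_v=y_v/2$, take $M_v\ge1/2$, and make all other utilities zero.

Call two values of each $x_i$ *win* and *lose*, and call the rest *open*. For $y_v$, win means 1 and lose means 0. Put $N_i=(s_i-2)a_i$ and $N=\sum_iN_i$. Then $N\ge(w-1)/3\ge w/4$.

A *site* is a pair $u=(i,s)$ with $s$ an open value of $x_i$. Write $a_u=a_i$, so that $\sum_ua_u=N$. Independently for each site, let $\theta(u)$ be "none" with probability $1/2$, and a uniformly random action otherwise. Put $\gamma=80\varepsilon\le1/4$.

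The node $x_1$ is uniform on its open values. The values win and lose are copied from $x_i$ to $x_{i+1}$. If $x_i=s$ is open and $d_i=a$, the outcome is *settled* at $u=(i,s)$ with probability $N_i/(N_i+\dots+N_k)$. In that case $x_{i+1}$ is win with probability $\frac12+\gamma\,\mathbf 1[a=\theta(u)]$, and lose otherwise. If the outcome is not settled, $x_{i+1}$ is uniform on its open values.

Under every policy, the outcome is settled at $u$ with probability $a_u/N$. If $\sigma(u)$ is the action that $\sigma$ takes at $u$, then
$$OPT-EU(\sigma)=\frac\gamma2\,\Phi,\qquad\Phi=\sum_u\frac{a_u}N\,\mathbf 1[\theta(u)\neq\text{none},\ \sigma(u)\ne\theta(u)].$$

*The information in a query.* Fix $\theta$ at all sites except $u$. Compare the instance $\theta(u)=$ none, indexed by $0$, with the instance $\theta(u)=a$. Let $\omega$ be $+1$ or $-1$ on configurations settled at $u$ with action $a$, according as the outcome is win or lose. Let $\omega=0$ elsewhere.

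The two joint distributions have the same support and likelihood ratio $1+2\gamma\omega$. So if $\Pi_0$ and $\Pi_a$ are the distributions of the answer to a query,
$$\mathrm{KL}(\Pi_0\|\Pi_a)=\ln(1+2\gamma E_{\Pi_0}\omega)-E_{\Pi_0}\ln(1+2\gamma\omega)\le4\gamma^2\,\Pi_0(\omega\ne0).$$
Here we used $z-z^2\le\ln(1+z)\le z$ for $|z|\le1/2$.

Let $n_{u,a}$ count the answers settled at $u$ with action $a$, and let $n_u=\sum_an_{u,a}$. By the chain rule, the divergence between the two complete transcripts is at most $4\gamma^2E_0n_{u,a}$. By Pinsker's inequality, the returned policy satisfies
$$P_a(\sigma(u)=a)\le P_0(\sigma(u)=a)+\sqrt{2\gamma^2E_0n_{u,a}} .$$
Average over $a$ and over the other sites. With $\bar n_u=E(n_u\mid\theta(u)=\text{none})$, Jensen's inequality gives
$$P\bigl(\sigma(u)=\theta(u)\mid\theta(u)\ne\text{none}\bigr)\le\tfrac12+\sqrt{2\gamma^2\bar n_u/a_u}.$$

*Conclusion.* Suppose that at most $Q\le N/(64\gamma^2)$ queries are made. Each answer is settled at one site, and $En_u\ge\bar n_u/2$. So $\sum_u\bar n_u\le2Q$. Averaging the last display with weights $a_u/N$ gives at most $\frac12+\sqrt{4\gamma^2Q/N}\le\frac34$. Hence $E\Phi\ge1/8$.

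On the other hand, an ε-optimal policy has $\Phi\le1/40$. Success with probability $9/10$ would give $E\Phi\le\frac9{10}\cdot\frac1{40}+\frac1{10}<\frac18$. This is a contradiction. So more than $N/(64\gamma^2)\ge w/(2\cdot10^6\varepsilon^2)$ queries are needed. ∎

For $\varepsilon\le\min(1/h,1/320)$, Corollary 1 and Theorem 3 agree up to logarithmic factors, for every shape of tree. In the worst case, exact posterior sampling therefore has no more than a polylogarithmic advantage over forward simulation.

Theorem 3 concerns sampling methods only, and it does not apply to every graph of weight $w$. Additional structure can help. For instance, J. Zhang and Bareinboim (2020) use a finer factorization of the causal diagram to reduce regret when learning treatment regimes.

### 6.3 Comparisons with reinforcement learning

A finite-horizon Markov decision process (MDP) is a special soluble ID. For MDPs, Li *et al* (2021) attain the optimal leading term with linear memory, and Z. Zhang *et al* (2024) attain it at all accuracies with a model-based method. The branching MDPs of Du and Chen (2022) have tree-shaped trajectories.

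The bounds in those papers grow with the number of states. In an ID, the states at a decision $d$ are the configurations of $R_d$, and there can be exponentially many even when $w$ is small. In addition, different branches of the evaluation tree can be correlated through hidden nodes. Theorem 2 accommodates both features. It uses concentration only along the visits to a single entry, and it combines entries through Theorem 1 and Proposition 2.

## 7 Conclusions

Zhang's decomposition can be refined into a tree of tables whose errors matter only in proportion to how often the greedy policy meets them. As a result, every soluble ID can be evaluated to accuracy ε in time polynomial in its size, its weight $w$ and $1/\varepsilon$. The only BN inference required is forward simulation, and the treewidth may be arbitrary.

The number of simulations is optimal up to logarithmic factors when $\varepsilon\le1/h$. For larger ε, our upper and lower bounds differ by a further factor of $h\varepsilon$, and we have not closed this gap. The weight itself can be exponential, as it typically is when a hidden state persists through many decisions. The method gives no efficient guarantee for such diagrams.
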